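# A SHORT PROOF OF WEAK CONSISTENCY OF MBIC AND MBIC2 IN A SPARSE GAUSSIAN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study linear regression with a fixed design, Gaussian errors of unknown variance, $n$ observations and $p_n\ge n$ regressors, of which $p_{0n}$ have nonzero coefficients. Szulc (2012) proved that the criteria mBIC and mBIC2 are weakly consistent when an identifiability condition holds and the search is limited to models of size at most a fixed multiple of $p_{0n}$. He assumed $p_{0n}\ln p_n=o(\sqrt n)$ for mBIC and $p_{0n}^2\ln p_n=o(\sqrt n)$ for mBIC2. We derive both theorems from one Gaussian integral, Markov's inequality and two union bounds. The proof is self-contained and allows $o(\sqrt n)$ to be replaced by $o(n)$ in both assumptions.

**2000 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 62F12.

**Key words and phrases:** Sparse linear regression, mBIC, mBIC2, consistency, Chernoff bound.

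## 1. INTRODUCTION

When a few relevant regressors have to be found among very many candidates, the Bayesian Information Criterion (BIC) tends to select too many variables [3]. This has led to versions of BIC whose penalty grows with the number of candidates: mBIC [2], mBIC2 ([7], [8]) and EBIC [4].

In 2011, Luo and Chen [9] proved consistency of EBIC for a growing number $p_{0n}$ of true regressors. In 2012, Szulc [12] used their estimates to treat mBIC and mBIC2. His setting is the Gaussian model with $p_n\ge n$ regressors, the identifiability condition of [9], and a search over models of size at most $kp_{0n}$. He required $p_{0n}\ln p_n$ for mBIC, and $p_{0n}^2\ln p_n$ for mBIC2, to be $o(\sqrt n)$. In 2014, he wrote out the argument in detail and allowed these quantities to be $O(n^\alpha)$ with $1/2\le\alpha<1$, provided that $\ln p_n=o(n^{1-\alpha}\ln n)$ [13]. These proofs expand a difference of residual sums of squares, bound its terms separately and uniformly over models, and carry the random remainders through a logarithm.

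We give a shorter proof in the same setting, which needs the two quantities only to be $o(n)$. We compare a model first with its union with the true model, and then compare the union with the true model. Both pairs are nested, so one exact moment generating function handles both comparisons.

The individual tools are known. Dasgupta and Gupta [5] bound a ratio of chi-square variables by clearing the denominator and applying Markov's inequality to an exponential. Our Lemma 3.1 is a noncentral form of their computation; see [1] for related bounds on Fisher quantiles. Rahnama Rad [10] applied Chernoff bounds to differences of residual sums of squares of models of equal size. Passing to the union model and using the exact law of a nested comparison are also standard. Both appear in Foygel and Drton [6] for graphical models, and in Rossell [11], who treats BIC, EBIC and related criteria under other assumptions. Our contribution is to combine these tools so that they replace all the probabilistic estimates behind [12].

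## 2. THE MODEL AND THE MODIFIED CRITERIA

We use the notation of [12], but drop the index $n$ from now on. The observations satisfy

$$y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n), \tag{2.1}$$

where $X$ is a deterministic $n\times p$ matrix and $\sigma>0$ is fixed and unknown. A *model* is a set $s\subset\{1,\dots,p\}$. Its size is $v(s)$ and its residual sum of squares is $RSS(s)$. The true model is $s_0=\{j:\beta_j\ne0\}$, of size $p_0\ge1$. The symbol $\subset$ allows equality, and all limits are taken as $n\to\infty$.

We assume $p\ge n$. This is the standing assumption of [12], used there in (3.8), and it is an explicit hypothesis in [13].

Each criterion is the sum of $n\ln RSS(s)$ and a penalty depending on $v(s)$, and smaller values are preferred:

$$mBIC(s)=n\ln RSS(s)+v(s)\ln n+2v(s)\ln\frac pc, \tag{2.2}$$

$$mBIC2(s)=n\ln RSS(s)+v(s)\ln n+2v(s)\ln p-2\ln\big(v(s)!\big). \tag{2.3}$$

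The parameter $c>0$ is the prior expectation of the model size. It is usually a constant, and the proof in [12] is written for $c=1$. We also allow it to depend on $n$, as long as

$$\liminf c>0\qquad\text{and}\qquad c^2\ln p=o(n). \tag{2.4}$$

Every constant $c$ satisfies (2.4) when $p_0\ln p=o(n)$. Under the assumption $p_0\ln p=o(\sqrt n)$ of [12], so does every $c=O(p_0)$ that is bounded away from zero.

## 3. WEAK CONSISTENCY OF THE TWO CRITERIA

Let $V(s)$ be the span of the columns of $X$ indexed by $s$. These columns need not be linearly independent. Then $RSS(s)$ is the squared distance from $y$ to $V(s)$, and we write $\Delta(s)$ for the squared distance from $\mu$ to $V(s)$. Fix $k>1$. Our only assumption on the design and the signal is the following one from [9] and [12].

IDENTIFIABILITY CONDITION:

$$\frac{\delta}{p_0\ln p}\to\infty,\qquad\text{where }\ \delta=\min\{\Delta(s): s_0\not\subset s,\ v(s)\le kp_0\}. \tag{3.1}$$

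Dividing $y$ and $\beta$ by $\sigma$ affects neither (3.1) nor the differences between values of a criterion. We therefore take $\sigma=1$. The following lemma compares two nested models when the larger one contains $s_0$.

**LEMMA 3.1.** *Assume (2.1) with $\sigma=1$, and let $s\cup s_0\subset u$. Put $d=\dim V(u)-\dim V(s)$ and $m=n-\dim V(u)$. For all real $t$ and $r$ with $t<1$ and $1-t+tr>0$,*

$$P\big(t\,[RSS(s)-r\,RSS(u)]\ge0\big)\le(1-t)^{-d/2}(1-t+tr)^{-m/2}\exp\left(\frac{t\,\Delta(s)}{2(1-t)}\right). \tag{3.2}$$

Proof. Take an orthonormal basis of $V(s)$. Extend it by $d$ vectors to an orthonormal basis of $V(u)$, and by $m$ more to one of $\mathbb R^n$. The coordinates of $y$ in this basis are independent normal variables with variance one. Let $A$ and $B$ be the sums of squares of the $d$ and the $m$ added coordinates, respectively. Then $RSS(s)=A+B$ and $RSS(u)=B$. Since $\mu\in V(u)$, the coordinates in $B$ have mean zero, and the squared means of those in $A$ add up to $\Delta(s)$.

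By Markov's inequality and independence, the probability in (3.2) is at most $Ee^{tA/2}\cdot Ee^{t(1-r)B/2}$. For $Z\sim\mathcal N(\theta,1)$ and $w<1$, completing the square gives

$$Ee^{wZ^2/2}=(1-w)^{-1/2}\exp\left(\frac{w\theta^2}{2(1-w)}\right).$$

Use this with $w=t$ for the coordinates in $A$ and with $w=t(1-r)$ for those in $B$. ■

Two choices of $t$ now show that mBIC selects the true model. The result contains Theorem 3.1 of [12].

**THEOREM 3.1.** *Suppose that (2.1) and (3.1) hold, $p\ge n$ and $p_0\ln p=o(n)$. Let $c$ be a positive constant or, more generally, satisfy (2.4). Then*

$$P\Big(\min_{s\ne s_0,\ v(s)\le kp_0}mBIC(s)>mBIC(s_0)\Big)\to1.$$

Proof. Write $C$ for the criterion and put $K=(k+1)p_0$. We use only one property of the penalty. For large $n$, among models of size at most $K$, adding a regressor raises the penalty by an amount in

$$[\,a,\ 4\ln p\,],\qquad\text{where } a=a_n \text{ satisfies }\ \rho:=p\,e^{-a/2}\sqrt{\ln p}\to0. \tag{3.3}$$

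For mBIC the amount is exactly $a=\ln(np^2/c^2)\le3\ln p-2\ln c$, and $\rho=c\sqrt{(\ln p)/n}$. Thus (3.3) follows from (2.4).

Take $n$ so large that $a>0$, $\ln p>2$ and $K\ln p\le n$. In particular $K<n$, so all residual sums of squares below are almost surely positive.

*Models that miss a true regressor.* Let $s_0\not\subset s$ and $v(s)\le kp_0$, and put $u=s\cup s_0$. Then $v(u)\le K$, and $u$ has at most $p_0$ more elements than $s$. By (3.3), the inequality $C(s)\le C(u)$ implies

$$RSS(s)\le r\,RSS(u),\qquad r=p^{4p_0/n}.$$

Since $p_0\ln p=o(n)$, we have $1\le r\le3/2$ for large $n$, and then $r^2(2-r)=1+(r-1)(1+r-r^2)\ge1$. Lemma 3.1 with $t=-1$ gives

$$P\big(C(s)\le C(u)\big)\le(2-r)^{-m/2}e^{-\Delta(s)/4}\le r^ne^{-\delta/4}=p^{4p_0}e^{-\delta/4}.$$

There are at most $\sum_{0\le i\le kp_0}p^i\le2p^{kp_0}$ such models $s$. Hence the probability that $C(s)\le C(s\cup s_0)$ for at least one of them is at most

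$$2p^{(k+4)p_0}e^{-\delta/4}, \tag{3.4}$$

which tends to zero by (3.1).

*Models that strictly contain the true one.* Let $s_0\subset u$ and $v(u)=p_0+j\le K$ with $j\ge1$. By (3.3), the inequality $C(u)\le C(s_0)$ implies

$$RSS(s_0)\ge r\,RSS(u),\qquad r=e^{ja/n}.$$

Apply Lemma 3.1 with $s=s_0$ and $t=1-1/\ln p\in(0,1)$. Here $\Delta(s_0)=0$, $d\le j$ and $m\ge n-K\ge tn$. The weighted arithmetic–geometric mean inequality gives $1-t+tr\ge r^t\ge1$. Also, $t^2a\ge a-2a/\ln p\ge a-8$. Therefore

$$P\big(C(u)\le C(s_0)\big)\le(\ln p)^{j/2}\,r^{-t^2n/2}=\big(\sqrt{\ln p}\;e^{-t^2a/2}\big)^j\le\left(\frac{e^4\rho}{p}\right)^j. \tag{3.5}$$

For each $j$ there are at most $p^j$ such models $u$. Hence the probability that $C(u)\le C(s_0)$ for at least one of them is at most

$$\sum_{j\ge1}(e^4\rho)^j, \tag{3.6}$$

which tends to zero because $\rho\to0$.

Outside the two events bounded in (3.4) and (3.6), every $s$ with $v(s)\le kp_0$ satisfies

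$$C(s)\ge C(s\cup s_0)\ge C(s_0).$$

The first inequality is strict unless $s=s\cup s_0$, and the second is strict unless $s\cup s_0=s_0$. Thus $C(s)>C(s_0)$ whenever $s\ne s_0$. ■

For mBIC2 it remains only to check the penalty. The result contains Theorem 3.2 of [12].

**THEOREM 3.2.** *Suppose that (2.1) and (3.1) hold, $p\ge n$ and $p_0^2\ln p=o(n)$. Then*

$$P\Big(\min_{s\ne s_0,\ v(s)\le kp_0}mBIC2(s)>mBIC2(s_0)\Big)\to1.$$

Proof. Passing from size $i-1$ to size $i\le K$ raises the penalty by $\ln(np^2/i^2)$. This lies between $a=\ln(np^2/K^2)$ and $3\ln p$, and for this $a$ we have $\rho=K\sqrt{(\ln p)/n}\to0$. So (3.3) holds. Since also $p_0\ln p=o(n)$, the preceding proof applies with $C=mBIC2$. ■

## 4. DISCUSSION

The proofs in [12] and [13], together with the estimates they rely on, need the following ingredients:

- an estimate of chi-square tails that is uniform in a growing number of degrees of freedom;
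- concentration of $RSS(s_0)$;
- three bounds on maxima over models, two for quadratic forms in the noise and one for a linear form;
- uniform control of the resulting random remainders inside the logarithm.

Here Lemma 3.1, used twice, replaces all of them. No random remainder appears, and for large $n$ the error probability is at most the sum of the explicit quantities (3.4) and (3.6).

This also explains the weaker growth assumptions. In [13], linearizing the logarithm and approximating the denominator produce a relative error. That error is multiplied by a penalty of order $\ln p$ and must then be absorbed by the term $\ln n$. In (3.5) the corresponding loss is at most the constant $8$ per regressor. As a result, Theorems 3.1 and 3.2 also contain the Gaussian Theorems 1 and 2 of [13].

Some lower bound on $p$ is necessary in both theorems. Take $\sigma=1$, $p=2$, orthonormal columns $x_1,x_2$, and $\beta=((\ln n)^{1/4},0)^T$. Then (3.1) and the growth assumptions hold. However,

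$$n\ln\frac{RSS(\emptyset)}{RSS(s_0)}\le\frac{n\,(x_1^Ty)^2}{RSS(s_0)}=O_P\big(\sqrt{\ln n}\big),$$

while for constant $c$ the penalty of $s_0$ is $\ln n+O(1)$. Both criteria therefore prefer the empty model to $s_0$ with probability tending to one.

Finally, Lemma 3.1 relies on normality through the independence of $A$ and $B$. Our argument does not cover the subgaussian errors that are also studied in [13].
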